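# The Rounding Gap of Group Priors in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering can be regularized by a group prior, which charges each group of examples (say, images with a common tag) the Euclidean standard deviation of its rows in an orthonormal embedding. We ask how much of this prior survives when the embedding is turned into clusters. We give a randomized procedure that rounds any $n\times p$ matrix with orthonormal columns to the normalized indicator matrix of exactly $p$ nonempty clusters, of unrestricted sizes. It never sees the groups, yet the expected penalty of every group of $s\ge2$ examples grows by a factor of only $O(\sqrt{\log s})$, independent of $n$ and $p$. This order is optimal for every $p\ge2$. For pairs, and for the $\ell_{2,1}$ variant of the prior, the factor is an absolute constant. The same random clustering satisfies a Cheeger-type bound for every unnormalized Laplacian. If balanced clusters are required, some embeddings must lose a factor $\Omega(\sqrt{\log p})$, even for pairs.

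## 1 Introduction

Image collections usually come with hints about which examples belong together, such as tags, captions and user clicks. Collins, Liu, Xu, Mukherjee and Singh [6] add such hints to spectral clustering through a convex *group prior*. The $n$ examples are embedded as the rows of a matrix with $p$ orthonormal columns, and each tagged group pays for the spread of its rows around their mean. They develop stochastic methods for the resulting problem and report that the prior improves the clusters.

However, the optimizer returns an embedding, and the user wants a partition. A small penalty says that tagged rows are close together. It does not obviously say that any partition keeps them together. Orthonormal columns can spread the rows continuously in $p$ dimensions, where every partition has a large boundary. For the Laplacian term, this effect is known to cost a factor $\sqrt{\log p}$ on top of the square root in Cheeger's inequality [9]. So it is natural to ask: *if an embedding satisfies the group prior well, must some clustering satisfy it nearly as well, and does the answer deteriorate with the number of clusters?*

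We seek a rounding that **a)** returns exactly $p$ clusters from any feasible embedding, optimal or not; **b)** approximately preserves the penalty of every group; and **c)** controls the Laplacian term at the same time. Our **contribution** is such a procedure, together with a matching lower bound. When cluster sizes are unrestricted, the worst-case loss in the prior is $\Theta(\sqrt{\log s})$ for groups of at most $s$ examples. The number of clusters plays no role.

**Related Work.** For groups of size two, the prior is a sum of unsquared distances under orthonormality constraints, as in the $\ell_1$-norm graph model of Nie et al. [13]. That model is motivated by the clear cluster structure of its solutions. We know of no earlier worst-case rounding guarantee for it with general $p$, or for the prior of [6]. For two clusters, total variation gives exact relaxations of balanced graph cuts [7] and hypergraph cuts [8]. Multiway versions use simplex or membership constraints in place of orthonormality [4,14]. Sinop [15] rounds subspaces that are close to a clustering in spectral norm. We assume no such closeness.

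The closest results for arbitrary embeddings are the higher-order Cheeger inequalities. Lee, Oveis Gharan and Trevisan [9] and Louis et al. [11] find $\Omega(p)$ disjoint sets of conductance $O(\sqrt{\lambda_p\log p})$, where $\lambda_p$ is the $p$th normalized Laplacian eigenvalue. Li [10] recently obtained exactly $p$ sets, and reports an independent proof by Lau. These theorems concern the quadratic term, where the logarithm is necessary. They give no bound on the prior.

We borrow several tools. Measuring sets by squared row norms, projecting to $O(\log p)$ dimensions and applying the random balls of Charikar et al. [5] follows [9,10]. Extracting at most two sets from each cell also appears in [10]. Truncated exponential radii are due to Bartal [2], and removing dense regions before partitioning the rest is an idea from data-dependent hashing [1]. The new ingredient is Lemma 1(iii), a dimension-free estimate in which a cut is charged by the square root of the mass of the cells involved.

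## 2 Clustering Model with Group Priors

Let $n\ge p\ge2$, and let $S_{n,p}=\{V\in\mathbb R^{n\times p}:V^TV=I\}$ be the Stiefel manifold. The rows of matrices $V,Y,Z$ are written $v_i,y_i,z_i$. Norms are Euclidean and logarithms are natural unless marked otherwise. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

Let $w_{ij}\ge0$ be symmetric similarities, summed over all views, with unnormalized Laplacian $L$ and maximum weighted degree $\Delta$. With the Euclidean distance, the model of [6] is

$$\min_{V\in S_{n,p}} f(V):=h(V)+g(V),\qquad h(V)=\operatorname{tr}(V^TLV)=\sum_{i<j}w_{ij}\|v_i-v_j\|^2. \tag{1}$$

Here $g=\sum_C\lambda_Cg_C$ is a sum over possibly overlapping groups $C$, with weights $\lambda_C\ge0$. Integer weights amount to repeating a group. If $\bar v_C$ is the mean row of $C$, then

$$g_C(V)=\Big(\frac1{|C|}\sum_{i\in C}\|v_i-\bar v_C\|^2\Big)^{1/2}=\Big(\frac1{2|C|^2}\sum_{i,j\in C}\|v_i-v_j\|^2\Big)^{1/2}. \tag{2}$$

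**Measuring the Gap.** A partition into nonempty sets $A_1,\dots,A_p$ is represented by the matrix $Y\in S_{n,p}$ with columns $\mathbf 1_{A_a}/\sqrt{|A_a|}$. We call such a matrix a *clustering*. Its Laplacian term is the ratio cut $h(Y)=\sum_a\operatorname{cut}(A_a)/|A_a|$, where $\operatorname{cut}(A)=\sum_{i\in A,j\notin A}w_{ij}$.

The *rounding gap* $\Gamma(p,s)$ is the least number such that

$$\min_{Y\text{ a clustering}}g(Y)\le\Gamma(p,s)\min_{V\in S_{n,p}}g(V)$$

for every $n\ge p$ and every weighted family of groups of size at most $s$.

## 3 Randomized Rounding Procedure

Fix $V\in S_{n,p}$. The *mass* of a set of examples is $m(B)=\sum_{i\in B}\|v_i\|^2$, so the total mass is $p$. The procedure divides the examples into cells of mass at most two. Each cell then supplies zero, one or two clusters, with expected number equal to its mass (Fig. 1).

> **Require:** $V\in S_{n,p}$
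>
> 1. Partition the nonzero rows into cells (Section 4).
> 2. Draw $N_R\in\{0,1,2\}$ for each cell $R$, with $\mathbb EN_R=m(R)$ and $\sum_RN_R=p$ (Section 3.2).
> 3. Keep each cell with $N_R=1$. Split each cell with $N_R=2$ and keep both parts.
> 4. Add all remaining examples to a largest kept set, and return the clustering $Y$.

**Fig. 1.** The rounding procedure. It uses neither the groups nor the similarities.

### 3.1 Guarantees for the Rounding

**Theorem 1.** *For every $V\in S_{n,p}$, the procedure returns a clustering $Y$ with exactly $p$ clusters, using an expected polynomial number of real operations and random draws. Moreover:*

***i)** For every set $C$ of $s\ge2$ examples,*
$$\mathbb E\,g_C(Y)\lesssim\sqrt{\log s}\;g_C(V).$$

***ii)** For all $i,j$,*
$$\mathbb E\|y_i-y_j\|^2\lesssim\sqrt{\log p}\,(\|v_i\|+\|v_j\|)\,\|v_i-v_j\|.$$

**Theorem 2.** *For all $p\ge2$ and $s\ge2$, we have $\sqrt{\log s}\lesssim\Gamma(p,s)\lesssim\sqrt{\log s}$.*

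The upper bound in Theorem 2 follows by rounding a minimizer of $g$. The lower bound is proved in Section 5.1.

Since $\sum_{i<j}w_{ij}(\|v_i\|+\|v_j\|)^2\le2p\Delta$, Theorem 1 and Cauchy–Schwarz bound the whole objective (1). If all groups have size at most $s$, then

$$\mathbb Ef(Y)\lesssim\sqrt{p\,\Delta\,h(V)\log p}+\sqrt{\log s}\;g(V). \tag{3}$$

The first term has the usual Cheeger form. It controls a sum over clusters, whereas [10] controls the worst cluster.

For $s=2$, part i) reads

$$\mathbb E\|y_i-y_j\|\lesssim\|v_i-v_j\|\qquad\text{for all }i,j. \tag{4}$$

In particular, equal rows are never separated, so an input that is already a clustering is returned unchanged up to the order of its columns. Inequality (4) also identifies the discrete problem behind pairwise priors, and gives a group prior whose loss does not depend on $s$.

**Corollary 1.** ***i)** For every weighted graph, the three quantities*

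$$\min_{V\in S_{n,p}}\sum_{i<j}w_{ij}\|v_i-v_j\|,\qquad\min_{V\in S_{n,p}}\sum_{i<j}w_{ij}\|v_i-v_j\|_1,\qquad\min_{A_1,\dots,A_p}\sum_a\frac{\operatorname{cut}(A_a)}{\sqrt{|A_a|}}$$

*agree up to an absolute constant. The last minimum is over partitions into $p$ nonempty sets.*

***ii)** The $\ell_{2,1}$ prior $\tilde g_C(V)=|C|^{-1}\sum_{i\in C}\|v_i-\bar v_C\|$ satisfies $\mathbb E\,\tilde g_C(Y)\lesssim\tilde g_C(V)$ for groups of every size.*

*Proof.* For a clustering, $\sum_{i<j}w_{ij}\|y_i-y_j\|_1=\sum_a\operatorname{cut}(A_a)/\sqrt{|A_a|}$. Hence the three quantities are listed in nondecreasing order. Also $\|y_i-y_j\|_1\le\sqrt2\|y_i-y_j\|$, so (4) bounds the third by a constant times the first. For ii), combine (4) with

$$\tilde g_C(V)\le|C|^{-2}\sum_{i,j\in C}\|v_i-v_j\|\le2\tilde g_C(V),$$

which holds for every matrix by the triangle inequality. ∎

### 3.2 Sampling Clusters from Cells

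We first state what Step 1 provides. For a set $B$ of nonzero rows, let $M(B)=0$ if $B$ lies in one cell. Otherwise let $M(B)$ be the total mass of the cells that meet $B$. Put $\varepsilon_s=10^{-4}/\sqrt{\log s}$.

**Lemma 1.** *Step 1 draws a matrix $G$ with $\mathbb E\|Gv\|^2\le2\|v\|^2$ for all $v\in\mathbb R^p$, and then a partition of $\{i:v_i\ne0\}$ into cells. Let*
$$d(i,j)=\max\{\|v_i-v_j\|,\ \|G(v_i-v_j)\|\}.$$
*Conditionally on $G$, the following hold.*

***i)** Every cell $R$ has $m(R)\le2$, and has a scale $r$ with $r\le\|v_i\|<2r$ for all $i\in R$.*

***ii)** If $v_o\ne0$, then $\Pr(i\text{ is not in the cell of }o)\lesssim\sqrt{\log p}\;d(i,o)/\|v_o\|$.*

***iii)** Let $s\ge2$, $|B|\le s$, $o\in B$ and $v_o\ne0$. If $\delta:=\max_{i\in B}d(i,o)/\|v_o\|\le\varepsilon_s$, then*
$$\mathbb E\sqrt{\min\{1,M(B)\}}\lesssim\delta.$$

The proof is in Section 4. Part iii) allows frequent cuts, provided that they involve only light cells. Such cuts are usually undone, because light cells are rarely kept and Step 4 merges everything that is not kept.

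**Choosing the Counts.** We use systematic sampling [12]. Tile $[0,p)$ with half-open intervals of lengths $m(R)$, and draw $U$ uniformly from $[0,1)$. Let $N_R$ count the points of $U+\mathbb Z$ in the interval of $R$. Then $N_R\le2$, $\sum_RN_R=p$, and

$$\Pr(N_R\ge1)\le m(R),\qquad\Pr(N_R=2)=(m(R)-1)_+. \tag{5}$$

**Splitting a Cell.** Let $R$ have scale $r$ and $m(R)>1$. Let $\zeta$ be a coordinatewise median of its rows, and put $W=\sum_{i\in R}\|v_i-\zeta\|^2$. Orthonormality gives $|R|\,\|\bar v_R\|^2=\|V^T\mathbf 1_R\|^2/|R|\le1$. Hence

$$W\ge\sum_{i\in R}\|v_i-\bar v_R\|^2\ge m(R)-1>0. \tag{6}$$

In each coordinate $a$, at least half of the rows of $R$ satisfy $|v_{ia}|\ge|\zeta_a|$. So $\|\zeta\|^2\le2m(R)/|R|\le8r^2$, and

$$\|v_i-\zeta\|\le5r\quad(i\in R),\qquad W\le25\,m(R)\le50. \tag{7}$$

Let $\Phi$ be the family of $2p$ functions $\phi(i)=(\pm(v_{ia}-\zeta_a))_+$ on $R$. They satisfy

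$$\sum_{\phi}\phi(i)^2=\|v_i-\zeta\|^2,\qquad\sum_\phi(\phi(i)-\phi(j))^2\le\|v_i-v_j\|^2. \tag{8}$$

Write $T=T_{\phi,\tau}=\{i\in R:\phi(i)>\tau\}$. Draw $(\phi,\tau)\in\Phi\times(0,\infty)$ with density $2\tau|T|/W$, which has total integral one by (8). Split $R$ into $T$ and $R\setminus T$. Almost surely $1\le|T|\le|R|/2$. By (5) and (6),

$$\text{the joint density of }(\phi,\tau)\text{ and the event }\{N_R=2\}\text{ is at most }2\tau|T|. \tag{9}$$

**Completing the Partition.** Let the columns of $Z$ be the normalized indicators of the $p$ sets kept in Step 3. Examples outside these sets have $z_i=0$. Then

$$\|y_i-y_j\|\le\sqrt2\,\|z_i-z_j\|\qquad\text{for all }i,j. \tag{10}$$

Indeed, Step 4 can only increase the distance between an uncovered example and a member of a kept set $A$ that is not enlarged. That squared distance grows from $1/|A|$ to at most $2/|A|$.

Below we use twice the following consequence of Cauchy–Schwarz. For a sequence of at most $s$ nonnegative numbers, where $s\ge2$,

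$$\sum_q\frac{a_q}{\sqrt q}\lesssim\sqrt{\log s}\,\Big(\sum_qa_q^2\Big)^{1/2}. \tag{11}$$

**Lemma 2.** *Condition on the outcome of Step 1, and let $R$ be a cell of scale $r$.*

***i)** For every example $i$, $\ \mathbb E\|z_i\|^2\le37\|v_i\|^2$.*

***ii)** For $i,j\in R$, $\ \mathbb E\|z_i-z_j\|^2\le20r\|v_i-v_j\|$.*

***iii)** For $o\in R$, $s\ge2$ and $B\subseteq R$ with $|B|\le s$,*
$$\mathbb E\Big(\sum_{i\in B}\|z_i-z_o\|^2\Big)^{1/2}\lesssim\sqrt{\log s}\,\Big(\sum_{i\in B}\|v_i-v_o\|^2\Big)^{1/2}.$$

*Proof.* i) If $v_i=0$, then $z_i=0$. Otherwise take $R$ to be the cell of $i$. The event $N_R=1$ contributes at most $m(R)/|R|\le4r^2$. A split requires $m(R)>1$, so splits with $i\notin T$ contribute at most $2/|R|\le8r^2$. By (7)–(9), splits with $i\in T$ contribute at most $\sum_\phi\int_0^{\phi(i)}2\tau\,d\tau\le25r^2$.

ii) Two rows of $Z$ in $R$ differ only if a split separates them. Their squared distance is then at most $2/|T|$. By (7)–(9) and Cauchy–Schwarz, the expectation is at most

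$$2\sum_\phi|\phi(i)^2-\phi(j)^2|\le2\|v_i-v_j\|\big(\|v_i-\zeta\|+\|v_j-\zeta\|\big)\le20r\|v_i-v_j\|.$$

iii) Let $\nu_\phi(\tau)$ count the members of $B$ that $T_{\phi,\tau}$ separates from $o$. Since $\tau\sqrt{|T|}\le\|\phi\|$, (9) bounds the expectation by

$$\sum_\phi\int_0^\infty2\tau\sqrt{2|T|\,\nu_\phi(\tau)}\,d\tau\le2\sqrt2\sum_\phi\|\phi\|\int_0^\infty\sqrt{\nu_\phi(\tau)}\,d\tau.$$

Fix $\phi$, and list the values $|\phi(i)-\phi(o)|$, $i\in B$, as $a_1\ge a_2\ge\cdots$. If $i$ is separated from $o$, then $|\phi(i)-\phi(o)|\ge|\tau-\phi(o)|$. The last integral is therefore at most

$$2\int_0^\infty\sqrt{\#\{q:a_q\ge u\}}\,du=2\sum_qa_q\big(\sqrt q-\sqrt{q-1}\big)\le2\sum_q\frac{a_q}{\sqrt q}.$$

Apply (11), and then Cauchy–Schwarz over $\phi$, using (8) and $\sum_\phi\|\phi\|^2=W\le50$. ∎

*Proof of Theorem 1.* i) By (2), some $o\in C$ satisfies $\sum_{i\in C}\|v_i-v_o\|^2\le2s\,g_C(V)^2$. Fix this $o$, and define

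$$D(B)=\Big(\sum_{i\in B}\|z_i-z_o\|^2\Big)^{1/2},\qquad d_i=d(i,o),\qquad Q=\Big(\sum_{i\in C}d_i^2\Big)^{1/2}.$$

The mean minimizes the sum of squared distances, so (10) gives $\sqrt s\,g_C(Y)\le\sqrt2D(C)$. Also $\mathbb Ed_i^2\le3\|v_i-v_o\|^2$, so $\mathbb EQ\le\sqrt{6s}\,g_C(V)$. It thus suffices to condition on $G$ and prove that

$$\mathbb ED(C)\lesssim\sqrt{\log s}\;Q.$$

The function $D$ is subadditive. We divide $C$ into three parts.

*Far examples.* Let $F=\{i\in C:d_i\ge\varepsilon_s\|v_o\|\}$. For $i\in F$, both $\|v_o\|$ and $\|v_i\|$ are at most $2d_i/\varepsilon_s$. Lemma 2(i) gives $\mathbb E\|z_i-z_o\|^2\lesssim d_i^2\log s$. By Jensen's inequality, $\mathbb ED(F)\lesssim\sqrt{\log s}\,Q$. If $v_o=0$, then $F=C$ and we are done. Otherwise let $R$ be the cell of $o$, and put $H=C\setminus F$.

*Near examples in the cell of $o$.* Lemma 2(iii) gives $\mathbb ED(H\cap R)\lesssim\sqrt{\log s}\,Q$.

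*Near examples in other cells.* Order $H$ by decreasing $d_i$, and call the values $a_1\ge a_2\ge\cdots$. For $1\le2^b\le|H|$, let $B_b$ consist of $o$ and the examples with ranks in $[2^b,2^{b+1})$. These sets depend only on $G$.

Condition also on the cells. The variable $D(B_b\setminus R)$ vanishes unless $B_b$ meets at least two cells and one of them receives a positive count. By (5), this has probability at most $\min\{1,M(B_b)\}$. By Lemma 2(i), the second moment of the variable is $O(2^b\|v_o\|^2)$. So Cauchy–Schwarz bounds its conditional mean by a constant times

$$2^{b/2}\|v_o\|\sqrt{\min\{1,M(B_b)\}}.$$

Now average over the cells, using Lemma 1(iii) with $\delta=a_{2^b}/\|v_o\|$. This gives

$$\mathbb ED(H\setminus R)\lesssim\sum_b2^{b/2}a_{2^b}\le2\sum_q\frac{a_q}{\sqrt q}\lesssim\sqrt{\log s}\;Q.$$

The middle step charges term $b$ to the integers $q\in(2^{b-1},2^b]$. This proves i).

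ii) If both rows are zero, then $y_i=y_j$. Otherwise assume $\|v_j\|\ge\|v_i\|$, and condition on Step 1. If $i$ and $j$ share a cell, Lemma 2(ii) gives $\mathbb E\|z_i-z_j\|^2\le20\|v_j\|\,\|v_i-v_j\|$. If they do not, Lemma 2(i) gives $\mathbb E\|z_i-z_j\|^2\lesssim\|v_j\|^2$. By Lemma 1(ii), averaged over $G$, the second case has probability $O(\sqrt{\log p}\,\|v_i-v_j\|/\|v_j\|)$. Add the two cases and apply (10).

Steps 2–4 need only sorting and sampling from piecewise linear densities. The cost of Step 1 is bounded below. ∎

## 4 Density-Adaptive Partitioning Procedure

We now construct the cells and prove Lemma 1. Heavy cells must rarely cut a small neighborhood, while light cells may do so often. We therefore remove heavy balls first. Only a few of them fit near any point, whatever the dimension.

**Projection and Shells.** Put $k=\lceil10\log p\rceil$. Let $G\in\mathbb R^{k\times p}$ have independent $N(0,1/k)$ entries. Call an ordered pair $(i,j)$ *collapsed* if $\|G(v_i-v_j)\|<\frac12\|v_i-v_j\|$. By the Chernoff bound, this has probability at most

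$$\Pr(\chi_k^2\le k/4)\le(e^{3/4}/4)^{k/2}\le p^{-3}.$$

Markov's inequality shows that, with probability at least $1/2$,

$$\sum_{(i,j)\text{ collapsed}}\|v_i\|^2\|v_j\|^2\le1. \tag{12}$$

Redraw $G$ until (12) holds. The accepted matrix satisfies $\mathbb E\|Gv\|^2\le2\|v\|^2$.

Next draw $\omega$ uniformly from $[0,1)$. For $r\in2^{\omega+\mathbb Z}$, the *shell* of scale $r$ is $\{i:r\le\|v_i\|<2r\}$. Each nonempty shell is processed separately. Its examples receive the positions $x_i=40\,Gv_i/r\in\mathbb R^k$. Let $\mathbb B(x,\rho)$ denote a closed ball in $\mathbb R^k$. We claim that

$$\text{the examples of a shell in any ball of radius }5\text{ have mass at most }2. \tag{13}$$

First, if $v_i\ne0$ and $\|v_j-v_i\|\le\|v_i\|/2$, then $\langle v_i,v_j\rangle^2\ge\frac34\|v_i\|^2\|v_j\|^2$. Since $\sum_j\langle v_i,v_j\rangle^2=\|v_i\|^2$, these $j$ have total mass at most $4/3$.

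Now suppose that the examples in a ball of radius 5 have mass greater than 2. For each $i$ among them, those $j$ among them with $\|v_i-v_j\|>r/2$ have mass greater than $2/3$. Each such pair is collapsed, because $\|G(v_i-v_j)\|\le r/4$. The sum in (12) then exceeds $4/3$, a contradiction.

**Removing Dense Balls.** For $\ell\ge0$, set

$$\rho_\ell=1+2^{-\ell},\qquad\mu_\ell=2\exp(1-4^\ell).$$

Let $\Lambda$ be the first index with $\mu_\Lambda\le k^{-2}$. Then $4^\Lambda\lesssim\log k$, so $8^\Lambda\lesssim\sqrt k$. At each level $\ell=1,\dots,\Lambda$, repeat the following step for as long as possible.

> Choose the first example $c$ of the shell, assigned or not, such that the unassigned examples in $\mathbb B(x_c,\rho_\ell)$ have mass greater than $\mu_\ell$. Draw $\theta\in[0,2^{-\ell}]$ with density proportional to $\exp(-8^\ell\theta)$. Make a cell from the unassigned examples in $\mathbb B(x_c,\rho_\ell+\theta)$.

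Since $\rho_\ell+\theta\le\rho_{\ell-1}$, a cell of level $\ell$ has mass at most $\mu_{\ell-1}$. For $\ell=1$ this follows from (13). For $\ell>1$ it follows from the stopping rule of the previous level.

**Covering the Remainder.** Take the balls of radius $1/4$ around the examples left after level $\Lambda$, and draw independent uniform centers from their union. Assign each of these examples to the first center within distance $1/4$. This gives the *final cells*. Random balls of radius $\rho$ in $\mathbb R^k$, used in this way, separate two points at distance $t$ with probability at most $2\sqrt k\,t/\rho$ ([5], in the form of [10, Lemma 4.1]). Here this is $8\sqrt k\,t$.

To draw a center, choose one of the balls uniformly and a uniform point in it. Accept the point with probability equal to the reciprocal of the number of balls containing it. Each trial covers any given example with probability at least $n^{-2}$. There are also at most $n$ dense-ball steps, so the expected cost is polynomial.

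*Proof of Lemma 1.* Part i) follows from (13). For the other parts, fix $G$, a set $B\ni o$, and $\delta=\max_{i\in B}d(i,o)/\|v_o\|$. In part ii) we take $B=\{i,o\}$. We may assume $\delta\le1/80$, since ii) is trivial otherwise and $\varepsilon_s<1/80$.

The probability that $B$ meets more than one shell is at most $\log_2\frac{1+\delta}{1-\delta}\le4\delta$, which is acceptable in both parts. So fix $\omega$ such that $B$ lies in one shell. Its positions lie in $\mathbb B(x_o,t)$, where $t=80\delta\le1$.

*Counting the balls that cut $B$.* Say that a dense-ball step *swallows* if $\rho_\ell+\theta\ge\|x_c-x_o\|+t$. Say that it *grazes* if

$$\|x_c-x_o\|-t\le\rho_\ell+\theta<\|x_c-x_o\|+t.$$

Any other step misses $B$. After a swallow, all of $B$ is assigned. Let $X_\ell$ count the grazing steps of level $\ell$ that are not preceded by a swallow. We claim that, with $u_\ell=2\cdot8^\ell t$,

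$$\mathbb EX_\ell\le2(e^{u_\ell}-1),\qquad\Pr(X_\ell\ge1)\le4u_\ell. \tag{14}$$

Condition on the history before $\theta$ is drawn, and write $\beta=8^\ell$ and $\kappa=\exp(-4^\ell)$. If grazing has positive probability, the grazing values of $\theta$ form an interval with endpoints $0\le a<b\le2^{-\ell}$, where $b-a\le2t$. Then

$$\Pr(\text{graze})=\frac{e^{-\beta a}-e^{-\beta b}}{1-\kappa},\qquad\Pr(\text{swallow})=\frac{e^{-\beta b}-\kappa}{1-\kappa}.$$

Hence, in every case,

$$\Pr(\text{graze})\le(e^{u_\ell}-1)\Big(\Pr(\text{swallow})+\frac\kappa{1-\kappa}\Big). \tag{15}$$

Only steps with $\|x_c-x_o\|\le3$ can graze. Each such step of level $\ell$ removes mass greater than $\mu_\ell$ from $\mathbb B(x_o,5)$. By (13), there are at most $2/\mu_\ell=1/(e\kappa)\le(1-\kappa)/\kappa$ of them.

Sum (15) over those of these steps that are not preceded by a swallow, and take expectations. Whether a step is included is known before its $\theta$ is drawn, and at most one included step swallows. This proves the first bound in (14). The second follows from $\min\{1,2(e^u-1)\}\le4u$.

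*Part ii).* Separating $i$ from $o$ requires some $X_\ell\ge1$ or a separation in the final stage. The probability is therefore at most

$$\sum_{\ell\le\Lambda}4u_\ell+8\sqrt k\,t\lesssim\sqrt k\,t\lesssim\sqrt{\log p}\;\delta.$$

*Part iii).* Now $t\le1/(100\sqrt{\log s})<1/4$. All final cells meeting $B$ lie in $\mathbb B(x_o,t+1/2)\subseteq\mathbb B(x_o,\rho_\Lambda)$. By the stopping rule of level $\Lambda$, their *total* mass is at most $\mu_\Lambda\le k^{-2}$.

Let $\mathcal E$ be the event that all of $B$ reaches the final stage and is divided there. The first center within distance $1/4$ of a point of $B$ is uniform on a subset of $\mathbb B(x_o,1/4+t)$. This subset contains $\mathbb B(x_o,1/4-t)$, and a center in that smaller ball captures all of $B$. Thus

$$\Pr(\mathcal E)\le1-\Big(\frac{1/4-t}{1/4+t}\Big)^k\le8kt. \tag{16}$$

Next we show that

$$M(B)\le\sum_{\ell=1}^\Lambda2\mu_{\ell-1}\min\{X_\ell,s\}+k^{-2}\mathbf 1_{\mathcal E}. \tag{17}$$

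Suppose that $B$ meets several cells. If none comes from a grazing step, then no swallow occurred, so $\mathcal E$ holds and (17) follows. Otherwise, suppose one comes from a grazing step of level $\ell_0$. At each level $\ell$, at most $\min\{X_\ell,s\}$ grazing cells meet $B$, each of mass at most $\mu_{\ell-1}$. The other cells meeting $B$ are either one later swallowing cell or some final cells. Their total mass is at most $\mu_{\ell_0-1}$ in both cases, and the factor 2 pays for it.

Finally, we claim that

$$\mathbb E\sqrt{\min\{X_\ell,s\}}\le4u_\ell\exp(4^\ell/16). \tag{18}$$

If $4^\ell\ge8\log s$, then $\sqrt s\le\exp(4^\ell/16)$, and we bound the left side by $\sqrt s\,\Pr(X_\ell\ge1)$. If $4^\ell<8\log s$, then the bound on $t$ gives $u_\ell=4^\ell\cdot2^{\ell+1}t\le4^\ell/16$, and we bound it by $\mathbb EX_\ell\le2u_\ell e^{u_\ell}$. In both cases (14) gives (18).

Take square roots term by term in (17), and note that $\sqrt{\mu_{\ell-1}}\lesssim\exp(-4^\ell/8)$. By (16) and (18),

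$$\mathbb E\sqrt{M(B)}\lesssim t\sum_{\ell\ge1}8^\ell\exp(-4^\ell/16)+t\lesssim\delta.\qquad∎$$

## 5 Worst-Case Instances

The first construction shows that the dependence on group size is necessary. The second shows that the dependence on $p$ returns when clusters must be balanced.

### 5.1 Large Groups on a Cycle

*Proof of the lower bound in Theorem 2.* Since $\Gamma(p,s)\ge1$, we may assume $s\ge5$. Let $J\ge1$ be the largest integer with $\sum_{j=0}^J4^j\le s$. Then $J\gtrsim\log s$.

Take $N=16^J$ *sites*, indexed by $\mathbb Z_N$, each holding $b=\max\{p,4^J\}$ examples. Add $p-2$ examples that belong to no group. For each site $x$, form a group $C_x$ of weight one. It contains $4^J$ examples from site $x$, and $4^{J-j}$ examples from site $x+2^{j-1}$ for each $j=1,\dots,J$. Thus $|C_x|\le s$ and $|C_x|<\frac43\,4^J$. Also make every pair within a site a group, with an integer weight so large that no optimal clustering divides a site.

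*An embedding.* Let the first two columns of $V$ take the values $1/\sqrt{Nb}$ and $\sqrt{2/(Nb)}\cos(2\pi x/N)$ on site $x$, and zero on the extra examples. Let the other columns be the indicators of the extra examples. Then $V\in S_{n,p}$, and the pair groups cost nothing. Measuring distances from site $x$ gives

$$g_{C_x}(V)^2\le\sum_{j=1}^J4^{-j}\,\frac2{Nb}\Big(\frac{\pi2^j}N\Big)^2,\qquad\text{so}\qquad g(V)\le\pi\sqrt{\frac{2J}{Nb}}. \tag{19}$$

*An optimal clustering $Y$.* At most $p-2$ clusters contain no site. So some cluster $A$ contains $\sigma$ sites with $1\le\sigma\le N/2$, and $|A|\le2\sigma b$. Color the sites by membership in $A$. Let $E_j$ be the set of $x$ for which $x$ and $x+2^{j-1}$ have different colors.

Let $\alpha_x$ be the fraction of $C_x$ colored differently from $x$. Then $\alpha_x\le1/4$, and $\alpha_x\ge\frac34\,4^{-j}$ whenever $x\in E_j$. The column of $A$ alone gives

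$$g_{C_x}(Y)\ge\sqrt{\frac{\alpha_x(1-\alpha_x)}{|A|}}\ge\frac3{8\sqrt{|A|}}\sum_{j:\,x\in E_j}2^{-j}.$$

Writing $\Sigma=\sum_j2^{-j}|E_j|$, we obtain $g(Y)\ge3\Sigma/(8\sqrt{2\sigma b})$. We check that $\Sigma\sqrt{N/\sigma}\ge J/2$.

- If $\sigma<4^J$, then $\sqrt{N/\sigma}>2^J$. Also $\Sigma\ge1$, because $|E_1|\ge2$.
- If $|E_1|\ge2^J$, then $\Sigma\ge2^{J-1}$.
- Otherwise each color has at least $4^J$ sites in fewer than $2^J$ arcs, so it has an arc of at least $2^J$ sites. Every residue class modulo $2^{j-1}$ then contains both colors, and hence a member of $E_j$. So $|E_j|\ge2^{j-1}$ for all $j$, and $\Sigma\ge J/2$.

Therefore $g(Y)\ge3J/(16\sqrt{2Nb})$. Comparing with (19) gives $\Gamma(p,s)\ge3\sqrt J/(32\pi)$. ∎

### 5.2 Balanced Clusters on the Noisy Cube

We use the example of [9]. Let $p\ge4$ and $n=2^p$. Index the examples by $x\in\{\pm1\}^p$, and put $v_x=x/\sqrt n$, so that $V\in S_{n,p}$. Let $\eta=1/\log p$. For $x\ne x'$, let $w_{xx'}$ be the probability of obtaining $x'$ from $x$ by flipping each coordinate independently with probability $\eta/2$. Then $\Delta\le1$ and $h(V)=p/\log p$.

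**Proposition 1.** *On this instance, every clustering $Y$ satisfies $h(Y)\ge\frac1{10}\sqrt{p\,\Delta\,h(V)\log p}$. If all its clusters have size at least $\gamma n/p$, then also*

$$\sum_{\{x,x'\}}w_{xx'}\|y_x-y_{x'}\|\ge\frac{\sqrt{\gamma\log p}}{10}\sum_{\{x,x'\}}w_{xx'}\|v_x-v_{x'}\|.$$

*Proof.* By hypercontractivity [3], a uniform point of a set $A$ stays in $A$ under this noise with probability at most $(|A|/n)^{\eta/(2-\eta)}$. At least $p/2$ clusters have $|A|/n\le2/p\le p^{-1/2}$. Each of them satisfies

$$\operatorname{cut}(A)\ge(1-e^{-1/4})|A|\ge|A|/5.$$

So $h(Y)\ge p/10$, which gives the first claim. In the second claim, the left side is at least

$$\frac1{\sqrt2}\sum_a\frac{\operatorname{cut}(A_a)}{\sqrt{|A_a|}}\ge\frac1{10}\sqrt{\frac{\gamma np}2}.$$

By Cauchy–Schwarz, the sum on the right is at most $\sqrt{n\,h(V)/2}=\sqrt{np/(2\log p)}$. ∎

Thus the factor $\sqrt{\log p}$ in (3) cannot be improved. Moreover, no rounding whose clusters always have size $\Omega(n/p)$ can satisfy (4), even on inputs whose rows all have the same norm.

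## 6 Conclusion

We have determined, up to absolute constants, what the Euclidean group prior of [6] loses when an orthonormal embedding is replaced by exactly $p$ clusters of unrestricted sizes. The worst-case factor is $\sqrt{\log s}$ for groups of size at most $s$, and it is constant for the pairwise and $\ell_{2,1}$ priors. The guarantee holds for every feasible embedding, so it applies to any iterate of a feasible solver. It does not address finding a global minimizer of (1). The constants have not been optimized, and the procedure has not been tested on image data.
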